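# A Short Proof of the Convergence Rates for Random Mixture Estimation of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The random mixture estimator approximates an $f$-divergence by replacing an intractable mixture with $N$ sampled components. Rubenstein, Bousquet, Djolonga, Riquelme and Tolstikhin gave two theorems on its bias and one on its tails, with proofs that proceed divergence by divergence. We derive all three from one elementary continuity inequality, used with three values of a parameter. No truncation or comparison theorem between divergences is needed. The hypotheses are unchanged, every original rate is recovered, and most are improved. We also give a short proof of their variance bound for the Monte-Carlo version of the estimator.

## 1 Introduction and related literature

Estimating a divergence from samples alone is hard in high dimension [2]. Autoencoder models offer more structure. There one wants $D_f(Q_Z\|P_Z)$ for a known prior $P_Z$ and a mixture $Q_Z=\int Q_{Z|x}\,dQ_X(x)$ of known encoder distributions. Given i.i.d. data $X_1,\dots,X_N\sim Q_X$, the Random Mixture estimator (RAM) of Rubenstein et al. [1] is $D_f(\hat Q^N_Z\|P_Z)$, where $\hat Q^N_Z=\frac1N\sum_iQ_{Z|X_i}$.

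The main results of [1] are rates for the bias and the tails of RAM, with exponents that do not depend on the dimension. The obstacle is that $f'$ is usually unbounded near zero. Their Theorem 1 avoids it through the metric property of $D_{f_\beta}^{1/2}$ [3], a comparison of $D_{f_\beta}$ with total variation [4], and Pinsker's inequality. Their Theorems 2 and 3 each cut the space into three regions at two thresholds, draw on five lemmas that majorize $f'^2$, and tune the thresholds for each divergence. We know of no other proof of these theorems.

**Our main contribution** is to replace these arguments with Proposition 1, which says that $D_f$ is Hölder continuous in a weighted $L^2$ norm. The singularity of $f'$ is integrable, so we integrate it instead of cutting it off. The mean square of the norm is the variance of an average, and each of the three hypotheses in [1] makes this variance finite for one choice of weight.

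Several ingredients have precedents. The variance identity for the $\chi^2$ weight and the resulting $N^{-1}$ rate for KL appear in [1] and, for Gaussian smoothing, in Goldfeld et al. [5]. We keep that argument, as well as the exact formula of [1] for the $\chi^2$ bias. Sreekumar et al. [6] differentiate $f$-divergences in weighted $L^2$ spaces to obtain limit laws. Liu et al. [7] analyse plug-in estimators on discrete spaces through a Lipschitz-like bound, with a separate term for the missing mass. Applying McDiarmid's inequality to the norm of a sample mean is standard in kernel methods [8].

Section 2 states the results and Section 3 applies them to Gaussian encoders. Appendix A lists the divergences, and Appendix B contains the complete proofs.

## 2 Random mixture estimator and convergence results

As in [1], the density ratios $r_x(z)=q(z|x)/p(z)$ are taken to exist. Put
$$r=\mathbb E\,r_X,\qquad \hat r=\frac1N\sum_{i=1}^N r_{X_i}.$$
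Integrals with no measure shown are against $P_Z$, and $\|\cdot\|$ is the norm of $L^2(P_Z)$. Thus $\int r=\int\hat r=1$.

**Definition 1.** For $f$ convex on $(0,\infty)$ with $f(1)=0$, the target and its RAM estimate are
$$D=D_f(Q_Z\|P_Z)=\int f(r),\qquad \hat D=D_f(\hat Q_Z^N\|P_Z)=\int f(\hat r).$$

We set $f(0)=f(0+)$ and write $f'$ for the right derivative. The divergences considered are those of [1] (Table 3). The bias $\mathbb E\hat D-D$ is nonnegative by Jensen's inequality, so only upper bounds are needed.

Almost surely, $\hat r$ vanishes almost everywhere on $\{r=0\}$, so this set contributes nothing to $\hat D-D$. For $\frac12\le b\le1$, define
$$\Delta_b^2=\int_{\{r>0\}} r^{2b-2}(\hat r-r)^2,\qquad V_b=\int_{\{r>0\}} r^{2b-2}\operatorname{Var}(r_X).$$
Since $\hat r(z)$ is an average of $N$ i.i.d. variables with mean $r(z)$,
$$\mathbb E\Delta_b^2=V_b/N.\tag{1}$$

### 2.1 Convergence rates for the bias

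**Proposition 1.** Let $0<a\le1$ and $\frac12\le b\le1$, and suppose that
$$f'(t)=O(t^{a-1})\ \text{ as }t\to0,\qquad f'(t)=O(t^{b-1/2})\ \text{ as }t\to\infty.\tag{2}$$
Put $\theta=\min\{a/b,1\}$. There is a constant $K=K(f,a,b)$ such that, with $\omega(s)=K(s^\theta+s)$ and whenever $D<\infty$,
$$|\hat D-D|\le\omega(\Delta_b)\ \text{ a.s.},\qquad \mathbb E|\hat D-D|\le\omega\big(\sqrt{V_b/N}\big).\tag{3}$$
In particular, the bias is $O(N^{-\theta/2})$ if $V_b<\infty$.

*Proof sketch (full proof in Appendix B.1).* Integrating $f'$ gives $|f(v)-f(u)|\lesssim w^\theta+w\sqrt{u+v}$, where $w=u^{b-1}|v-u|$. Put $u=r$ and $v=\hat r$, and integrate over $z$. ∎

**Table 1.** Exponent $\gamma$ in the bound $O(N^{-\gamma})$ on the bias. A star marks an extra factor $\log N$.

| | KL | TV | $\chi^2$ | $\mathrm H^2$ | JS | $f_\beta$, $\frac12<\beta<1$ | $f_\beta$, $1<\beta<\infty$ | $f_\alpha$, $-1<\alpha<1$ |
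|---|---|---|---|---|---|---|---|---|
| [1, Thm 1] | $1$ | $\frac12$ | – | $\frac12$ | $\frac14$ | $\frac14$ | $\frac14$ | – |
| **Theorem 1** | $1$ | $\frac12$ | – | $\frac12$ | $\frac12$ | $\frac12$ | $\frac12$ | $\min\{\frac{1+\alpha}2,\frac12\}$ |
| [1, Thm 2] | $\frac13^\star$ | $\frac12$ | $1$ | $\frac15$ | $\frac13^\star$ | $\frac13$ | $\frac12$ | $\frac{1+\alpha}{\alpha+5}$ |
| **Theorem 2** | $\frac12$ | $\frac12$ | $1$ | $\frac38$ | $\frac12$ | $\min\{\frac{3\beta}4,\frac12\}$ | $\frac12$ | $\min\{\frac{3(1+\alpha)}8,\frac12\}$ |

**Theorem 1 (Bias under a $\chi^2$ condition).** Assume $\mathbb E\,\chi^2(Q_{Z|X}\|Q_Z)<\infty$ and $\mathrm{KL}(Q_Z\|P_Z)<\infty$. Then the bias is $O(N^{-\gamma})$, with $\gamma$ from the second row of Table 1.

*Proof sketch (full proof in Appendix B.2).* Take $b=\frac12$. The first hypothesis says exactly that $V_{1/2}<\infty$. For KL, use $\log t\le t-1$ instead of Proposition 1. ∎

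**Theorem 2 (Bias under a moment condition).** Assume $\mathbb E\int r_X^4<\infty$. Then the bias is $O(N^{-\gamma})$, with $\gamma$ from the fourth row of Table 1.

*Proof sketch (full proof in Appendix B.3).* Take $b=\frac23$. Hölder's inequality gives $V_{2/3}^3\le\mathbb E\int r_X^4$. For $\chi^2$, the bias equals $V_1/N$. ∎

### 2.2 Tail bounds and Monte-Carlo estimation

**Table 2.** Exponent $\gamma$ in the rate $\psi(N)=N^{-\gamma}$ of the tail bound. A star marks an extra factor $\log N$.

| | KL | TV | $\chi^2$ | $\mathrm H^2$ | JS | $f_\beta$, $\frac12<\beta<1$ | $f_\beta$, $1<\beta<\infty$ | $f_\alpha$, $-1<\alpha<1$ |
|---|---|---|---|---|---|---|---|---|
| [1, Thm 3] | $\frac16^\star$ | $\frac12$ | $\frac12$ | – | $\frac16^\star$ | $\frac16$ | $\frac12$ | $\frac{3\alpha-1}{\alpha+5}$ if $\alpha>\frac13$ |
| **Theorem 3** | any $\gamma<\frac12$ | $\frac12$ | $\frac12$ | $\frac14$ | any $\gamma<\frac12$ | $\frac\beta2$ | $\frac12$ | $\frac{1+\alpha}4$ |

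**Theorem 3 (Tail bounds).** Assume $\chi^2(Q_{Z|x}\|P_Z)\le C<\infty$ for every $x$, and take $\gamma$ from the second row of Table 2. For all $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
$$|\hat D-\mathbb E\hat D|\le K\,N^{-\gamma}\sqrt{\log(2/\delta)},$$
where $K$ depends only on $f$, $\gamma$ and $C$.

*Proof sketch (full proof in Appendix B.4).* Take $b=1$ and apply McDiarmid's inequality to $\Delta_1$ rather than to $\hat D$. Its differences are bounded by the triangle inequality, whatever $f$ is. ∎

The RAM-MC estimator of [1] draws $Z_1,\dots,Z_M$ independently from a proposal $\pi$, which may depend on the data, and returns
$$\hat D^M=\frac1M\sum_{m=1}^M f\big(\hat r(Z_m)\big)\frac{p(Z_m)}{\pi(Z_m)}.$$
As always in importance sampling, $\pi$ must be positive wherever $f(\hat r)p\ne0$.

**Theorem 4 (Mean and variance of RAM-MC).** For every proposal, $\mathbb E\hat D^M=\mathbb E\hat D$. Let $f$ be a function from Table 3 with $a\ge\frac12$, up to adding a multiple of $t-1$. Let $\pi=\hat r^{\,j}p$ with $j\in\{0,1\}$, and assume
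$$\mathbb E\int\frac{1+r_X^2+f(r_X)^2}{r_X^{\,j}}<\infty.\tag{4}$$
Then $\operatorname{Var}\hat D^M=O(M^{-1})+O(N^{-1})$.

*Proof sketch (full proof in Appendix B.5).* Condition on the data. Convexity bounds the Monte-Carlo part of the variance, and the Efron–Stein inequality bounds the rest by the same integral. ∎

The cases $j=0,1$ of (4) are conditions (i) and (ii) of [1, Appendix B.6]. Every divergence with an entry in the first row of Table 2 admits $a\ge\frac12$ and has $N^{-1}=O(\psi(N)^2)$. Theorem 4 therefore contains the bound $O(M^{-1})+O(\psi(N)^2)$ of [1].

### 2.3 Discussion: assumptions and summary

The fourth moment in Theorem 2 does real work. Fix $k\in\{2,4\}$ and $N\ge2$, and put $\varepsilon=N^{1/k-1}$. Let $P_Z$ be uniform on $[0,1]$, let $X$ be uniform on $[0,\frac12]$, and cut $[0,\frac12]$ into $N$ equal cells. Let $r_x$ equal $N^{1/k}$ on the cell containing $x$, zero on the other cells, and $2-\varepsilon$ on $(\frac12,1]$. Then $\mathbb E\int r_X^k\le2^k$.

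At each $z\le\frac12$ we have $r=\varepsilon$, while $\hat r=0$ with probability at least $\frac14$. The bias is the expected integral of the nonnegative function $f(\hat r)-f(r)-f'(r)(\hat r-r)$, so it is at least
$$\tfrac18\big(f(0)-f(\varepsilon)+\varepsilon f'(\varepsilon)\big).$$
For $\mathrm H^2$, $f_\alpha$, and $f_\beta$ with $\beta<1$, this has order $N^{-a(1-1/k)}$, with $a$ from Table 3. Hence, among bounds depending only on the fourth moment, our exponent $3a/4$ is optimal for these divergences when $a\le\frac23$. Moreover, no bound depending only on the second moment gives the rate $N^{-1/3}$ of [1] when $\beta<\frac23$.

The new proofs also repair two steps in [1, Appendices B.4 and B.5]. For $\frac12<\beta<1$, the difference $f(0)-f(t)$ is treated there as $O(t)$, although it has order $t^\beta$. For $f_\alpha$, the bounded difference obtained there yields half of the tabulated tail exponent. Theorems 2 and 3 show that all the tabulated rates are nevertheless correct.

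In summary, the hypotheses of Theorems 1, 2 and 3 control $V_{1/2}$, $V_{2/3}$ and $V_1$ respectively. The divergence enters Proposition 1 only through the growth of $f'$.

## 3 Application: Gaussian encoders

Let $P_Z=\mathcal N(0,I_d)$ and $Q_{Z|x}=\mathcal N(\mu(x),\Sigma(x))$, with $|\mu(x)|\le R$ and $\Sigma(x)$ diagonal with entries in $[\epsilon,1]$, where $\epsilon>0$. It is conjectured in [1, Section 2.3] that the hypotheses of Theorem 1 then hold. The familiar bound by the integral of the envelope confirms this:
$$V_{1/2}\le\int\frac{\mathbb E\,q(z|X)^2}{\mathbb E\,q(z|X)}\,dz\le\int\sup_xq(z|x)\,dz\le(2\pi\epsilon)^{-d/2}\int e^{-(|z|-R)_+^2/2}\,dz<\infty.$$
Also $\mathrm{KL}(Q_Z\|P_Z)\le\sup_x\mathrm{KL}(Q_{Z|x}\|P_Z)<\infty$ by convexity. The KL bias is therefore $O(N^{-1})$ for every data distribution. For a fixed isotropic covariance, finiteness of $V_{1/2}$ is [5, Corollary 1].

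## 4 Conclusion

The bias and tail bounds for RAM follow from Hölder continuity of $D_f$ together with standard facts about a sample mean in $L^2$. The argument applies to any $f$ satisfying (2). We have aimed at a short proof, and claim optimality of the exponents only in the cases covered in Section 2.3.

## A The functions $f$ and their derivatives

**Table 3.** The exponent $a$ satisfies $f'(t)=O(t^{a-1})$ as $t\to0$.

| Divergence | $f(t)$ | $f'(t)$ | $a$ |
|---|---|---|---|
| KL | $t\log t-t+1$ | $\log t$ | any $a\in(0,1)$ |
| TV | $\frac12\lvert t-1\rvert$ | $\pm\frac12$ | $1$ |
| $\chi^2$ | $(t-1)^2$ | $2(t-1)$ | $1$ |
| $\mathrm H^2$ | $2(1-\sqrt t)$ | $-t^{-1/2}$ | $\frac12$ |
| JS | $(1+t)\log\frac2{1+t}+t\log t$ | $\log\frac{2t}{1+t}$ | any $a\in(0,1)$ |
| $f_\beta$ | $\frac\beta{\beta-1}\big[(1+t^\beta)^{1/\beta}-2^{1/\beta-1}(1+t)\big]$ | $\frac\beta{\beta-1}\big[(1+t^{-\beta})^{1/\beta-1}-2^{1/\beta-1}\big]$ | $\min\{\beta,1\}$ |
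| $f_\alpha$ | $\frac4{1-\alpha^2}\big(1-t^{(1+\alpha)/2}\big)+\frac{2(t-1)}{1-\alpha}$ | $\frac2{1-\alpha}\big(1-t^{(\alpha-1)/2}\big)$ | $\frac{1+\alpha}2$ |

Except for KL and $\chi^2$, each $f'$ is bounded at infinity. For those $f$, condition (2) holds for every $b\in[\frac12,1]$, and $D$ is always finite. For KL, (2) holds for every $b>\frac12$. For KL and $\chi^2$, $D$ is finite when $\|r\|<\infty$, which the hypotheses of Theorems 2 and 3 imply by Jensen's inequality.

Our exponents in Tables 1 and 2 are at least those of [1]. This is immediate except for $f_\alpha$, where it follows from
$$\frac{1+\alpha}{\alpha+5}<\min\Big\{\frac{1+\alpha}4,\frac13\Big\},\qquad \frac{1+\alpha}4-\frac{3\alpha-1}{\alpha+5}=\frac{(3-\alpha)^2}{4(\alpha+5)}>0.$$

## B Proofs

### B.1 Proof of Proposition 1

Replacing $a$ by $\min\{a,b\}$ preserves (2), so assume $\theta=a/b\le1$. As $f'$ is locally bounded, (2) gives $|f'(t)|\le L(t^{a-1}+t^{b-1/2})$ for some $L$ and all $t>0$.

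Let $u>0$, $v\ge0$ and $w=u^{b-1}|v-u|$. Then
$$|v^a-u^a|\le|v^b-u^b|^\theta\le w^\theta.$$
The first step is subadditivity of $t\mapsto t^\theta$. The second holds because $(v/u)^b$ lies between $1$ and $v/u$. Integrating $f'$ between $u$ and $v$, and using $|v-u|=wu^{1-b}\le w(u+v)^{1-b}$, we get
$$|f(v)-f(u)|\le\frac La|v^a-u^a|+L|v-u|(u+v)^{b-1/2}\le\frac La\,w^\theta+L\,w\sqrt{u+v}.$$

Put $u=r(z)$ and $v=\hat r(z)$, and integrate over $\{r>0\}$. Since $\int w^2=\Delta_b^2$ and $\int(r+\hat r)\le2$, the Jensen and Cauchy–Schwarz inequalities give
$$|\hat D-D|\le\frac La\,\Delta_b^\theta+\sqrt2\,L\,\Delta_b.$$
This is the first half of (3). The second half follows from (1), since $\omega$ is increasing and concave. ∎

### B.2 Proof of Theorem 1

By definition, $V_{1/2}=\mathbb E\int(r_X-r)^2/r=\mathbb E\,\chi^2(Q_{Z|X}\|Q_Z)<\infty$. Proposition 1 with $b=\frac12$ gives $\gamma=\min\{a,\frac12\}$, which is every entry of the row except KL.

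For KL we have $f(\hat r)-f(r)=\hat r\log(\hat r/r)+(\log r-1)(\hat r-r)$ wherever $r>0$. The last term has mean zero, so $\log t\le t-1$ gives
$$\mathbb Ef(\hat r)-f(r)\le\mathbb E\big[\hat r(\hat r/r-1)\big]=\operatorname{Var}(\hat r)/r.$$
Integrating shows that the bias is at most $V_{1/2}/N$. ∎

### B.3 Proof of Theorem 2

At each $z$, Hölder's inequality gives $\mathbb E\,r_X^2=\mathbb E\big[r_X^{2/3}r_X^{4/3}\big]\le r^{2/3}(\mathbb E\,r_X^4)^{1/3}$. Hence
$$V_{2/3}\le\int(\mathbb E\,r_X^4)^{1/3}\le\Big(\mathbb E\int r_X^4\Big)^{1/3}<\infty.$$
Proposition 1 with $b=\frac23$ gives $\gamma=\min\{\frac{3a}4,\frac12\}$, which is every entry of the row except $\chi^2$.

For $\chi^2$ the bias is $\int\operatorname{Var}(\hat r)=V_1/N$, and $V_1\le\mathbb E\int r_X^2<\infty$. ∎

### B.4 Proof of Theorem 3

We use McDiarmid's inequality [9]: if a function $Y$ of $N$ independent variables changes by at most $c$ when any one of them is changed, then $Y\le\mathbb EY+c\sqrt{(N/2)\log(1/\delta)}$ with probability at least $1-\delta$.

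The hypothesis says that $\|r_x-1\|\le\sqrt C$ for all $x$. By convexity the same holds for $r$ and $\hat r$. Also $V_1\le\mathbb E\|r_X-1\|^2\le C$. Proposition 1 with $b=1$ gives (3) with $\theta=a$ for every divergence except $\chi^2$. For $\chi^2$, (3) holds with $\omega(s)=2\sqrt C\,s$, because
$$|\hat D-D|=\big|\,\|\hat r-1\|^2-\|r-1\|^2\big|\le2\sqrt C\,\Delta_1.$$

Put $s=\sqrt{C/N}$ and $\lambda=1+\sqrt{2\log(1/\delta)}$. By (1), $\mathbb E\Delta_1\le s$. By the triangle inequality, changing one $X_i$ changes $\Delta_1$ by at most $2\sqrt C/N$. So $\Delta_1\le\lambda s$ with probability at least $1-\delta$, and then the two halves of (3) give
$$|\hat D-\mathbb E\hat D|\le|\hat D-D|+\mathbb E|\hat D-D|\le\omega(\lambda s)+\omega(s)\le2\lambda\,\omega(s).$$
Finally, $\lambda\le3\sqrt{\log(2/\delta)}$, and $\omega(s)$ is at most a constant times $N^{-a/2}$ for all $N\ge1$. Thus $\gamma=a/2$, as in Table 2. ∎

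### B.5 Proof of Theorem 4

The conditioning and the convexity step follow [1], where the use of Efron–Stein is also suggested. Below, $K$ denotes constants depending only on $f$.

Given the data, $\hat D^M$ is an average of $M$ i.i.d. terms with mean $\hat D$. This proves the first claim. With the law of total variance, it also gives
$$\operatorname{Var}\hat D^M\le\frac1M\,\mathbb E\int\frac{f(\hat r)^2}{\hat r^{\,j}}+\operatorname{Var}\hat D.\tag{5}$$

Let $f_0(t)=f(t)-f'(1)(t-1)\ge0$ and $h(t)=(1+t+f_0(t))^2/t^j$. The function $h$ is convex, because $(y,t)\mapsto y^2/t^j$ is convex and increases with $y\ge0$. By Jensen's inequality and (4),
$$\mathbb E\int h(\hat r)\le H:=\mathbb E\int h(r_X)<\infty.$$
Since $f(t)^2/t^j\le Kh(t)$, the first term of (5) is at most $KH/M$.

For the second term, convexity gives $|f(t)-f(u)|\le(t-u)S(t)$ for $0\le u\le t$, where
$$S(t)=\max\big\{|f(t)-f(0)|/t,\ |f'(t)|\big\},\qquad S(0)=0.$$
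Table 3 and $a\ge\frac12$ show that $S(t)\le Kt^{-1/2}$ for $0<t\le1$, and that $S(t)\le K(1+f_0(t)/t)$ for $t\ge1$. Hence $tS(t)^2\le Kh(t)$. Taking $u=0$ gives $(\hat D-f(0))^2\le\int\hat r\,S(\hat r)^2$, so $\hat D$ is square integrable.

The Efron–Stein inequality [10, Theorem 3.1] states that $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ whenever $Y$ is a square-integrable function of independent variables and $Y_i$ does not depend on the $i$th of them. Take $Y=\hat D$ and $Y_i=\int f(\hat r-r_{X_i}/N)$. Since each $r_{X_i}$ integrates to one,
$$\operatorname{Var}\hat D\le\frac1{N^2}\sum_i\mathbb E\Big(\int r_{X_i}S(\hat r)\Big)^2\le\frac1N\,\mathbb E\int\hat r\,S(\hat r)^2\le\frac{KH}N.\qquad∎$$
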